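\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\renewcommand{\theassu}{\Roman{assu}}
\newtheorem{exam}{Example}
\renewcommand{\theexam}{\Roman{exam}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Et}{\mathbb{E}^{\theta}}
\newcommand{\Es}{\mathbb{E}^{\star}}
\newcommand{\PPs}{\mathbf{P}^{\star}}
\newcommand{\EEs}{\mathbf{E}^{\star}}
\newcommand{\ts}{{\theta^{\star}}}
\newcommand{\htet}{\widehat\theta_n}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathbb{L}}
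\DeclareMathOperator*{\argmax}{Argmax}

\begin{document}

\title{An elementary proof of the asymptotic normality of the maximum
likelihood estimator for a ballistic random walk in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximum likelihood estimator of the law of a parametric
i.i.d.\ environment, computed from one path of a ballistic random walk stopped
at a distant site. We give a short and self-contained proof of the asymptotic
normality theorem of Falconnet, Loukianova and Matias, consistency included.
It rests on Fatou's lemma and on the classical limit theorems for i.i.d.\
variables. The original statement treats two expressions of the Fisher
information as equal. We show that its assumptions do not force this equality,
we characterise it, and we find the limit law whether or not it holds.
\end{abstract}

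\section{Introduction}

A random walk in a random environment (RWRE) on $\Z$ is a nearest neighbour
Markov chain whose transition probabilities are drawn at random, once and for
all. When they are independent and identically distributed (i.i.d.),
\citet{Sol} determined the direction and the speed of the walk. \citet{KKS}
then obtained its limit laws in the transient case, by means of a branching
process formed by the numbers of left steps.

The statistical problem is to recover the law of the environment from one
trajectory. \citet{AdEn} did so through moment equations. For a ballistic walk
in a parametric environment, \citet{CFLLM} introduced a maximum likelihood
estimator (MLE) and proved that it is consistent. Its asymptotic normality,
with the inverse Fisher information as covariance, is the main result of
\citet[Theorem~2.6]{FLM}. Their proof relies on four ingredients: an explicit
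invariant law for the branching process, the consistency theorem just
mentioned, a central limit theorem (CLT) for martingale arrays, and a uniform
law of large numbers. We know of no simpler argument in the later literature.
\citet{FGL} carry the same proof over to sub-ballistic walks, and \citet{ALM}
treat Markov environments through the theory of hidden Markov models.

The proof given here needs none of these four ingredients. A first moment bound
shows that the branching process is positive recurrent, and two observations do
the rest. First, at a return time of this process to zero, the score is a sum
of i.i.d.\ vectors, and an exact $\LL^2$ identity shows that the score at time
$n$ is close to such a sum. Second, the likelihood depends only on transition
frequencies, which live on a countable set. Along a fixed path, Fatou's lemma
for series therefore gives both consistency and the convergence of the Hessian.

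These tools are classical. Cutting a chain at its return times is due to
\citet{Doeblin}, and the passage between fixed and random times is in the
spirit of \citet{Anscombe}; see \citet{BT} for a recent use of scores summed
over excursions. Our consistency argument is a pathwise form of that of
\citet{Wald}, under the finite entropy condition used by \citet{Rao} for
i.i.d.\ samples. The form of dominated convergence we use is that of
\citet{Pratt}. The final linearisation is Cram\'er's, as in \citet{Bill} and
\citet{FLM}.

One point of the statement requires care. \citet[Equations~(15) and~(16)]{FLM}
give two expressions for the Fisher information: the covariance $\Sigma$ of the
score, and minus the mean Hessian, which we call $J$. They assert that
$J=\Sigma$ follows from their assumptions, while \citet{FGL} write this
equality into an assumption. It does not follow, and without it the announced
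covariance is wrong (Example~\ref{ex:counter}). Under the assumptions exactly
as printed, we prove asymptotic normality with covariance
$J^{-1}\Sigma J^{-1}$. This gives the theorem of \citet{FLM} in every case in
which it is true, and these cases include all their examples.

The paper is organised as follows. Section~\ref{sect:material} presents the
model, the estimator and the branching process, followed by the assumptions and
the results. Section~\ref{sect:ex} examines the equality $J=\Sigma$ on
examples, and Section~\ref{sect:proof} proves the results. The whole proof of
asymptotic normality consists of Section~\ref{sect:BP} and
Sections~\ref{sect:score} to~\ref{sect:nondeg}.

\section{Material and results}\label{sect:material}

\subsection{The random walk in a random environment}

Let $\Theta\subset\R^d$ be compact and let $(\nu_\theta)_{\theta\in\Theta}$ be
probability measures on $(0,1)$. The environment $\omega=(\omega_x)_{x\in\Z}$
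is i.i.d.\ with marginal $\nu_\theta$, and $\Et$ denotes expectation over it.
Given $\omega$, the walk $(X_t)_{t\in\Z_+}$ is the Markov chain that starts at
$0$ and moves from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$
otherwise. Averaging over $\omega$ gives the \emph{annealed} law. The true
parameter $\ts$ is an interior point of $\Theta$. We write $\PPs$ and $\EEs$
for the corresponding annealed law and expectation, and $\Es$ for
$\mathbb{E}^{\ts}$. Set
\[
\rho_0=\frac{1-\omega_0}{\omega_0}
\qquad\text{and}\qquad
T_n=\inf\{t\in\Z_+ : X_t=n\},\quad n\ge1 .
\]
If $\Et(\log\rho_0)<0$, then $X_t\to+\infty$ almost surely \citep{Sol}, so
that every $T_n$ is finite.

\subsection{The estimator}

The walk is observed up to time $T_n$. Let $L_x^n$ be the number of its steps
from $x$ to $x-1$ during this time.

\begin{defi}
For $(x,y)\in\Z_+^2$ and $\theta\in\Theta$, let
\[
\phi_\theta(x,y)=\log\int_0^1a^{x+1}(1-a)^y\,\dd\nu_\theta(a),
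\qquad
\ell_n(\theta)=\sum_{x=0}^{n-1}\phi_\theta(L_{x+1}^n,L_x^n).
\]
An MLE is any measurable choice
$\htet\in\argmax_{\theta\in\Theta}\ell_n(\theta)$.
\end{defi}

Our five assumptions are those of \citet{FLM}, with the same numbering.

\begin{assu}\label{assu:basic}
\leavevmode
\begin{itemize}
\item[i)] For every $\theta$, $\Et|\log\rho_0|<\infty$ and $\Et(\log\rho_0)<0$.
\item[ii)] For every $\theta$, the walk is ballistic: $\Et(\rho_0)<1$.
\item[iii)] Each map $\theta\mapsto\phi_\theta(x,y)$ is continuous.
\item[iv)] The map $\theta\mapsto\nu_\theta$ is one-to-one.
\item[v)] $\inf_{\theta\in\Theta}\Et[\log(1-\omega_0)]>-\infty$.
\end{itemize}
\end{assu}

\subsection{The underlying branching process}\label{sect:BP}

Consider the positive transition kernel on $\Z_+$ given by
\begin{equation}\label{eq:Q}
Q_\theta(x,y)=\binom{x+y}{x}\ee^{\phi_\theta(x,y)} .
\end{equation}
If $a$ is drawn from $\nu_\theta$, then $Q_\theta(x,\cdot)$ is the law of the
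number of failures before the $(x+1)$-th success, in independent trials with
success probability $a$. Given $a$, this number is a sum of $x+1$ independent
geometric variables with mean $(1-a)/a$. Let $(Z_k)_{k\ge0}$ be the Markov
chain with kernel $Q_\theta$ and $Z_0=0$. The next fact is due to \citet{KKS}.

\begin{prop}\label{prop:KKS}
Under Assumption~\ref{assu:basic}, the annealed law of
$(L_n^n,\dots,L_0^n)$ is the law of $(Z_0,\dots,Z_n)$.
\end{prop}

\begin{proof}
Attach to each site $x$ a sequence of trials with success probability
$\omega_x$. At its $j$-th visit to $x$, let the walk step right if the $j$-th
trial is a success, and left otherwise. Under the annealed law, these sequences
are i.i.d. For $0\le x<n$, the walk makes $L_{x+1}^n+1$ right steps from $x$ up
to time $T_n$, and its last step from $x$ is one of them. Hence $L_x^n$ is the
number of failures at $x$ before the $(L_{x+1}^n+1)$-th success. Since
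$L_n^n=0$, it follows by induction that $L_n^n,\dots,L_{x+1}^n$ depend only on
the trials at sites larger than $x$. Given these variables, $L_x^n$ thus has
law $Q_\theta(L_{x+1}^n,\cdot)$.
\end{proof}

We use the following textbook facts on irreducible chains on $\Z_+$
\citep[Sections~1.7 and~1.10]{Norris}. The fraction of time spent at $x$
converges almost surely to a constant $\pi_\theta(x)$. Either
$\pi_\theta\equiv0$, or the chain is positive recurrent. In the second case
$\pi_\theta$ is its invariant probability, it is positive everywhere, and an
excursion from $0$ visits $x$ on average $\pi_\theta(x)/\pi_\theta(0)$ times.

\begin{prop}\label{prop:rec}
Suppose that for some $r>0$, $\lambda\in(0,1)$ and $C<\infty$,
\begin{equation}\label{eq:drift}
\sum_yQ_\theta(x,y)\,y^r\le\lambda x^r+C,\qquad x\in\Z_+ .
\end{equation}
Then the chain is positive recurrent and $\sum_xx^r\pi_\theta(x)<\infty$.
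\end{prop}

\begin{proof}
By induction, $Z_k^r$ has mean at most $C/(1-\lambda)$. By Fatou's lemma,
$\liminf n^{-1}\sum_{k<n}Z_k^r$ is almost surely finite. This lower limit would
be infinite if $\pi_\theta\equiv0$, and it is at least
$\sum_xx^r\pi_\theta(x)$.
\end{proof}

The mean of $Q_\theta(x,\cdot)$ is $(x+1)\Et(\rho_0)$, so \eqref{eq:drift}
holds with $r=1$ in the ballistic case. Let
$\tpi_\theta(x,y)=\pi_\theta(x)Q_\theta(x,y)$. This is a positive probability
on $\Z_+^2$ whose two marginals are $\pi_\theta$, and we write $\tpi_\theta(g)$
for the integral of a function $g$.

\emph{From now on, we drop the subscript $\theta$ when $\theta=\ts$}, and under
$\PPs$ the chain $(Z_k)$ has kernel $Q$. Let $0=\tau_0<\tau_1<\cdots$ be the
times of its visits to $0$, and set
\[
S_n(g)=\sum_{k=1}^ng(Z_{k-1},Z_k).
\]

\begin{prop}\label{prop:lln}
If $\tpi(|g|)<\infty$, then $S_{\tau_j}(g)$ is a sum of $j$ i.i.d.\ variables
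with mean $\tpi(g)/\pi(0)$. Moreover, almost surely and in $\LL^1(\PPs)$,
\[
\frac{S_{\tau_j}(g)}{j}\to\frac{\tpi(g)}{\pi(0)}
\qquad\text{and}\qquad
\frac{S_n(g)}{n}\to\tpi(g).
\]
\end{prop}

\begin{proof}
The excursions from $0$ are i.i.d., and each contains on average
$\pi(x)Q(x,y)/\pi(0)$ steps from $x$ to $y$. This proves the first assertion,
and the law of large numbers gives the first limit. In particular
$\tau_j/j\to1/\pi(0)$. For the second limit we may assume $g\ge0$. It then
holds almost surely because $S_n(g)$ is monotone in $n$. It holds in $\LL^1$
because $S_n(g)/n\le S_{\tau_n}(g)/n$, which is uniformly integrable.
\end{proof}

\subsection{Assumptions for asymptotic normality}

One dot denotes the gradient in $\theta$ and two dots the Hessian. The norm
$\|\cdot\|$ is the Euclidean one, for vectors and for matrices.

\begin{assu}\label{assu:diff}
Each map $\theta\mapsto\phi_\theta(x,y)$ is of class $C^2$ on $\Theta$.
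\end{assu}

\begin{assu}\label{assu:reg}
For every $\theta$, we have $\tpi_\theta(\|\dot\phi_\theta\|^{2q})<\infty$ for
some $q>1$, and $\sum_y\dot Q_\theta(x,y)=0$ for all $x$.
\end{assu}

\begin{assu}\label{assu:unif}
Every $\theta$ has a neighbourhood $\mathcal V(\theta)$ such that
$\sup_{\theta'\in\mathcal V(\theta)}\|\dot\phi_{\theta'}\|^2$ and
$\sup_{\theta'\in\mathcal V(\theta)}\|\ddot\phi_{\theta'}\|$ are
$\tpi_\theta$-integrable.
\end{assu}

The two expressions of the Fisher information are
\[
\Sigma_\theta=\tpi_\theta\big(\dot\phi_\theta\,\dot\phi_\theta^{\intercal}\big)
\qquad\text{and}\qquad
J_\theta=-\tpi_\theta\big(\ddot\phi_\theta\big).
\]

\begin{assu}\label{assu:inv}
For every $\theta$, the matrix $\Sigma_\theta$ is invertible.
\end{assu}

\subsection{Results}

\begin{theo}\label{theo:score}
Under Assumptions~\ref{assu:basic} to~\ref{assu:reg},
$\dot\ell_n(\ts)/\sqrt n$ converges in $\PPs$-distribution to
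$\mathcal N(0,\Sigma)$.
\end{theo}

\begin{theo}[Asymptotic normality]\label{theo:main}
Under Assumptions~\ref{assu:basic} to~\ref{assu:inv}, the matrix $J$ is
invertible and every MLE satisfies
\[
\sqrt n\,(\htet-\ts)\longrightarrow\mathcal N\big(0,J^{-1}\Sigma J^{-1}\big)
\quad\text{in $\PPs$-distribution.}
\]
In particular, when $J=\Sigma$, the limit is $\mathcal N(0,\Sigma^{-1})$.
\end{theo}

The last sentence is Theorem~2.6 of \citet{FLM}, where one symbol stands for
both matrices. The next result says when they agree. It also shows that if they
do not, the conclusion of that theorem fails for either meaning of the symbol.

\begin{prop}\label{prop:identity}
Under Assumptions~\ref{assu:basic} to~\ref{assu:inv},
\begin{equation}\label{eq:defect}
J-\Sigma=\lim_{N\to\infty}\partial_\theta^2\,
\Et\big[(1-\omega_0)^N\big]\Big|_{\theta=\ts}.
\end{equation}
If $J\ne\Sigma$, then $J^{-1}\Sigma J^{-1}$ differs from both $\Sigma^{-1}$
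and $J^{-1}$.
\end{prop}

\begin{rema}
The proofs never use point v) of Assumption~\ref{assu:basic}. They use
Assumptions~\ref{assu:reg} to~\ref{assu:inv} only at $\ts$, and $q=1$ is
enough. Moreover, point ii) may be replaced by the condition that
$\Es(\rho_0^r)<1$ for some $r\in(0,1]$, which allows sub-ballistic walks.
Indeed, Jensen's inequality then gives \eqref{eq:drift} at $\ts$ with
$\lambda=C=\Es(\rho_0^r)$, and it suffices to replace $y$ and $\ee^{-y}$ by
$y^r$ and $\ee^{-y^r}$ in \eqref{eq:entropy} below.
\end{rema}

\section{Examples}\label{sect:ex}

\subsection{Environments with two support points or with Beta distribution}

\citet{FLM} study three models. In the first two,
$\nu_\theta=p\delta_{a_1}+(1-p)\delta_{a_2}$ with $0<a_1<a_2<1$, and
$\theta=p$ or $\theta=(p,a_1,a_2)$. Then
\[
\Et[(1-\omega_0)^N]=p(1-a_1)^N+(1-p)(1-a_2)^N,
\]
whose Hessian is $O(N^2(1-a_1)^N)$. In the third, $\nu_\theta$ is the Beta law
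with parameter $\theta=(\alpha,\beta)$, and
\[
\Et[(1-\omega_0)^N]=\prod_{k=0}^{N-1}\frac{\beta+k}{\alpha+\beta+k}
=O(N^{-\alpha}).
\]
The logarithm of this product has gradient $O(\log N)$ and Hessian $O(1)$, so
the Hessian of the product is $O(N^{-\alpha}\log^2N)$. By \eqref{eq:defect},
$J=\Sigma$ in all three models.

\subsection{Environment with a vanishing atom}

\begin{exam}\label{ex:counter}
Let $\Theta=[-1/20,1/20]$, $\ts=0$, $\nu_0=\delta_{3/4}$ and
\[
\nu_\theta=(1-\theta^2)\,\delta_{3/4+\theta}+\theta^2\,\delta_{2|\theta|},
\qquad\theta\ne0 .
\]
\end{exam}

\begin{prop}
Example~\ref{ex:counter} satisfies Assumptions~\ref{assu:basic}
to~\ref{assu:inv}, with $\Sigma=32/3$ and $J=38/3$.
\end{prop}

\begin{proof}
We have $\ee^{\phi_\theta(x,y)}=A+B$, where
\[
A=(1-\theta^2)\big(\tfrac34+\theta\big)^{x+1}\big(\tfrac14-\theta\big)^y,
\qquad
B=\tfrac14(2|\theta|)^{x+3}(1-2|\theta|)^y .
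\]
The term $B$ is a polynomial in $|\theta|$ divisible by $|\theta|^3$. It is
therefore $C^2$, and it vanishes at $0$ with its first two derivatives. This
gives Assumption~\ref{assu:diff}. Next,
$\Et(\rho_0^2)\le(3/7)^2+1/4<1$, all atoms lie in $(0,4/5]$, and
\[
\partial_\theta\,\ee^{\phi_\theta(0,0)}=\partial_\theta\,\Et(\omega_0)
=1-\tfrac32\theta-3\theta^2+6\theta|\theta|>0 .
\]
Assumption~\ref{assu:basic} follows, as does $\Sigma_\theta>0$.

For each $\theta$, there is $r>2$ with $\Et(\rho_0^r)<1$. By the law of large
numbers in $\LL^r$ for geometric variables,
$x^{-r}\sum_yQ_\theta(x,y)y^r\to\Et(\rho_0^r)$ as $x\to\infty$. Thus
\eqref{eq:drift} holds, and $w=x+y+1$ satisfies $\tpi_\theta(w^r)<\infty$.

Let $C$ denote numerical constants. For $j=1,2$ and $\theta\neq0$, we have
$|\partial_\theta^jA|\le Cw^jA$ and
$|\partial_\theta^jB|\le Cw^j|\theta|^{-j}B$. Hence
\begin{equation}\label{eq:envelope}
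\dot\phi_\theta^2+|\ddot\phi_\theta|
\le Cw^2\Big(1+\frac1{\theta^2}\,\frac{B}{A+B}\Big).
\end{equation}
Near any $\theta\ne0$ this is $O(w^2)$, and $\dot Q_\theta(x,y)$ decays
geometrically in $y$, locally uniformly in $\theta$. So
Assumptions~\ref{assu:reg} and~\ref{assu:unif} hold there, with $q=r/2$. At
$\theta=0$,
\begin{equation}\label{eq:atzero}
\dot\phi(x,y)=\tfrac43(x+1)-4y,
\qquad
\ddot\phi(x,y)=-2-\tfrac{16}9(x+1)-16y .
\end{equation}
Under $Q(x,\cdot)$, the variable $y$ is a sum of $x+1$ independent copies of a
geometric variable $\gamma$ with mean $1/3$ and variance $4/9$. Hence
Assumption~\ref{assu:reg} holds at $0$.

We turn to Assumption~\ref{assu:unif} at $0$, and set $s=y/(x+3)$. Since
$A\ge2^{-(x+3)}5^{-y}$ and $B\le(2|\theta|)^{x+3}$,
\[
\frac B{A+B}\le\min\Big(1,\frac BA\Big)\le\Big(\frac BA\Big)^{2/(x+3)}
\le16\,\theta^2\,25^{s}.
\]
As $w\le(x+3)(1+s)$, the left-hand side of \eqref{eq:envelope} is at most
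$C(x+3)^2\,27^{s}$ on all of $\Theta$. The variable $3^\gamma$ has mean $3$, so
Jensen's inequality gives
\[
\sum_yQ(x,y)\,27^{y/(x+3)}
=\Big(\mathbf E\big[(3^\gamma)^{3/(x+3)}\big]\Big)^{x+1}\le27 .
\]
The bound is thus $\tpi$-integrable, because $\pi$ has a second moment.

Finally, the mean $m$ of $\pi$ solves $m=(m+1)/3$, so $m=1/2$. Then
\eqref{eq:atzero} yields $\Sigma=16\cdot\frac49\cdot\frac32=\frac{32}3$ and
$J=2+\frac83+8=\frac{38}3$.
\end{proof}

By Theorem~\ref{theo:main}, the limiting variance in this example is $24/361$,
which is smaller than $\Sigma^{-1}=3/32$. The factor $1-\theta^2$ acts as a
quadratic penalty that pulls the MLE towards $0$. It makes the MLE
superefficient at that point, like the estimator of Hodges
\citep[see][]{LeCam}.

\section{Asymptotic normality}\label{sect:proof}

We prove Theorem~\ref{theo:score} in Section~\ref{sect:score}.
Section~\ref{sect:fatou} contains the pathwise part of the argument, and
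Section~\ref{sect:AN} combines the two. Section~\ref{sect:nondeg} shows that
$J$ is invertible, which is immediate when $J=\Sigma$.
Proposition~\ref{prop:identity} is proved in Section~\ref{sect:identity}.

\subsection{A central limit theorem for the score}\label{sect:score}

Set $\xi_k=\dot\phi(Z_{k-1},Z_k)$, $M_n=S_n(\dot\phi)$ and
$V_n=S_n(\|\dot\phi\|^2)$. By Proposition~\ref{prop:KKS}, $\dot\ell_n(\ts)$ has
the law of $M_n$. By Assumption~\ref{assu:reg},
\begin{equation}\label{eq:centred}
\sum_yQ(x,y)\,\dot\phi(x,y)=\sum_y\dot Q(x,y)=0,
\end{equation}
so $\xi_k$ is centred given $Z_0,\dots,Z_{k-1}$. For integers $j,n\ge0$, write
\[
M_{\tau_j}-M_n=\sum_{k\ge1}c_k\xi_k,
\qquad c_k=\ind_{\{k\le\tau_j\}}-\ind_{\{k\le n\}} .
\]
The sum $\sum_kc_k^2\|\xi_k\|^2=|V_{\tau_j}-V_n|$ is integrable by
Proposition~\ref{prop:lln}. Since $c_k$ is a function of $Z_0,\dots,Z_{k-1}$,
the vectors $c_k\xi_k$ are centred and uncorrelated. The series therefore
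converges in $\LL^2$ and, as in Wald's identity,
\begin{equation}\label{eq:isometry}
\EEs\|M_{\tau_j}-M_n\|^2=\EEs|V_{\tau_j}-V_n| .
\end{equation}
For $(j,n)=(1,0)$, the same series shows that $M_{\tau_1}$ is centred, with
covariance $\EEs S_{\tau_1}(\dot\phi\dot\phi^\intercal)=\Sigma/\pi(0)$.

Now take $j=\lfloor n\pi(0)\rfloor$. As $M_{\tau_j}$ is a sum of $j$
independent copies of $M_{\tau_1}$, the classical CLT shows that
$M_{\tau_j}/\sqrt n$ converges in distribution to $\mathcal N(0,\Sigma)$. By
Proposition~\ref{prop:lln}, both $V_{\tau_j}/n$ and $V_n/n$ converge in $\LL^1$
to $\tpi(\|\dot\phi\|^2)$. Hence \eqref{eq:isometry} is $o(n)$, and
$M_n/\sqrt n$ has the same limit law. This proves
Theorem~\ref{theo:score}.\qed

\subsection{Consistency and convergence of the Hessian}\label{sect:fatou}

Let $\mu_n(g)=S_n(g)/n$, so that $\mu_n$ is the empirical law of the first $n$
transitions.

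\begin{lemm}\label{lemm:path}
Almost surely, every sequence
$\theta_n\in\argmax_{\theta\in\Theta}\mu_n(\phi_\theta)$ converges to $\ts$ and
satisfies
\[
J_n:=-\mu_n(H_n)\to J,\qquad\text{where}\quad
H_n=\int_0^1\ddot\phi_{\ts+t(\theta_n-\ts)}\,\dd t
\]
is well defined for large $n$.
\end{lemm}

\begin{proof}
Let $G=\sup_{\theta\in\mathcal V(\ts)}\|\ddot\phi_\theta\|$ and
$\psi_\theta=-\log Q_\theta\ge0$. By \eqref{eq:Q}, $\theta_n$ minimises
$\theta\mapsto\mu_n(\psi_\theta)$. The inequality $\log u\le u$ at
$u=\ee^{-y}/Q(x,y)$ gives
\begin{equation}\label{eq:entropy}
\tpi(\psi)\le\sum_y\big(y\,\pi(y)+\ee^{-y}\big)<\infty .
\end{equation}
By Proposition~\ref{prop:lln}, for almost every path we have $\mu_n\to\tpi$
pointwise on $\Z_+^2$, $\mu_n(\psi)\to\tpi(\psi)$ and
$\mu_n(G)\to\tpi(G)<\infty$. Fix such a path. By Fatou's lemma for series,
along any subsequence,
\begin{equation}\label{eq:fatou}
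0\le f_n\to f\ \text{ pointwise}
\quad\Longrightarrow\quad
\tpi(f)\le\liminf\mu_n(f_n).
\end{equation}

Suppose that $\theta_n\to\theta$ along a subsequence. Along it,
\eqref{eq:fatou} gives
\[
\tpi(\psi_\theta)\le\liminf\mu_n(\psi_{\theta_n})\le\lim\mu_n(\psi)=\tpi(\psi).
\]
Thus $\Delta_\theta=\phi_\theta-\phi=\psi-\psi_\theta$ satisfies
$\tpi(\Delta_\theta)\ge0$. On the other hand, for any parameter we have
$\tpi(\ee^{\Delta_\theta})=\sum_{x,y}\pi(x)Q_\theta(x,y)=1$, and so
\begin{equation}\label{eq:gibbs}
-\tpi(\Delta_\theta)=\tpi\big(\ee^{\Delta_\theta}-1-\Delta_\theta\big).
\end{equation}
As $\ee^u-1-u>0$ for $u\ne0$, this forces $\Delta_\theta\equiv0$. Taking $y=0$,
we see that $\nu_\theta$ and $\nu_\ts$ have the same moments. They have bounded
support, so they are equal, and $\theta=\ts$. Since $\Theta$ is compact,
$\theta_n\to\ts$.

For large $n$, the segment $[\ts,\theta_n]$ then lies in $\mathcal V(\ts)$.
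Each entry $h_n$ of $H_n$ satisfies $|h_n|\le G$ and converges pointwise to the
corresponding entry $h$ of $\ddot\phi$. Applying \eqref{eq:fatou} to $G+h_n$
and to $G-h_n$ gives $\mu_n(h_n)\to\tpi(h)$.
\end{proof}

\subsection{Proof of asymptotic normality}\label{sect:AN}

To treat all choices of $\htet$ at once, let
\[
W_n=\frac{\dot\ell_n(\ts)}{\sqrt n},
\qquad
R_n=\max_{\theta\in\argmax\ell_n}\big\|\sqrt n\,(\theta-\ts)-J^{-1}W_n\big\| .
\]
By Theorem~\ref{theo:score}, it suffices to show that $R_n\to0$ in probability.
Since $R_n$ is a function of the discrete vector $(L_n^n,\dots,L_0^n)$, we may
replace this vector by $(Z_0,\dots,Z_n)$, so that
$\ell_n(\theta)=n\mu_n(\phi_\theta)$. Choose $\theta_n$, as a function of
$(Z_0,\dots,Z_n)$, attaining the maximum in $R_n$. By Lemma~\ref{lemm:path},
almost surely for large $n$, the point $\theta_n$ is interior to $\Theta$, the
matrix $J_n$ is invertible, and
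\[
0=\dot\ell_n(\theta_n)=\dot\ell_n(\ts)-nJ_n(\theta_n-\ts).
\]
Hence $R_n\le\|J_n^{-1}-J^{-1}\|\,\|W_n\|$. The first factor tends to $0$
almost surely and the second is tight. This proves
Theorem~\ref{theo:main}.\qed

\subsection{Non degeneracy of the Hessian}\label{sect:nondeg}

Fix $u\in\R^d$, take $\theta=\ts+tu$ in \eqref{eq:gibbs}, divide by $t^2/2$ and
let $t\to0$. We have $\tpi(\dot\phi)=0$ by \eqref{eq:centred}. Taylor's formula
and domination by $G\|u\|^2$ then show that the left-hand side tends to
$u^\intercal Ju$. On the right-hand side, the integrand is non negative and
tends pointwise to $(u^\intercal\dot\phi)^2$. By Fatou's lemma,
\begin{equation}\label{eq:order}
u^\intercal Ju\ge u^\intercal\Sigma u .
\end{equation}
By Assumption~\ref{assu:inv}, $J$ is positive definite.\qed

\subsection{The two expressions of the Fisher information}\label{sect:identity}

We finally prove Proposition~\ref{prop:identity}. Since
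$\ddot Q=Q\,(\ddot\phi+\dot\phi\dot\phi^\intercal)$ and $\pi$ is positive,
Assumption~\ref{assu:unif} shows that each series $D(x)=\sum_y\ddot Q(x,y)$
converges absolutely, and that $\Sigma-J=\sum_x\pi(x)D(x)$. Writing
$a^{x+2}(1-a)^y=a^{x+1}(1-a)^y-a^{x+1}(1-a)^{y+1}$ in \eqref{eq:Q} gives
\[
(x+1)\big[Q_\theta(x+1,y)-Q_\theta(x,y)\big]
=y\,Q_\theta(x,y)-(y+1)\,Q_\theta(x,y+1).
\]
Differentiating twice at $\ts$ and summing over $y<N$, we obtain
\[
(x+1)\big[D(x+1)-D(x)\big]=-\lim_{N\to\infty}N\,\ddot Q(x,N).
\]
This limit must be zero, because $\sum_N\|\ddot Q(x,N)\|<\infty$. Hence $D$ is
constant and $\Sigma-J=D(0)$. Formula \eqref{eq:defect} now follows from
$\sum_{y<N}Q_\theta(0,y)=1-\Et[(1-\omega_0)^N]$.

If $J^{-1}\Sigma J^{-1}=J^{-1}$, then $J=\Sigma$. If
$J^{-1}\Sigma J^{-1}=\Sigma^{-1}$, then $\det J=\det\Sigma$. The eigenvalues of
$\Sigma^{-1/2}J\Sigma^{-1/2}$ then have product $1$, and they are all at least
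$1$ by \eqref{eq:order}. So again $J=\Sigma$.\qed

\end{document}
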